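# The Price of Fixing Snapshot Times in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver that occasionally glances at a flashing beacon can follow a timetable, or it can let each glance decide when to take the next one. Devulapalli and Hanneke showed that the second ability is sometimes needed to predict a continuous data stream with bounded total error. We ask how many timetabled snapshots it takes to replace adaptive ones.

When a snapshot takes finitely many values, the answer is an integral test. A non-adaptive budget $O(R(t))$ suffices for every pattern class learnable from $O(t)$ adaptive snapshots if and only if $\int^\infty t/R(t)\,dt<\infty$. A bit stream of unknown phase already forces this condition. Allowing $o(t/\log t)$ revisions of the timetable does not change the test, and we determine how the price falls when revisions are more frequent. We also characterize, by metric entropy, the finite-alphabet classes that can be blindly predicted with a polynomial budget. Finally, on a countably infinite instance space no budget replaces adaptivity, even for time-varying concept classes whose instances are chosen freely by the adversary.

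## 1 Introduction

### 1.1 Two Motivating Examples

A beacon displays a new bit every second, and a battery-powered receiver must report the current bit at all times. The receiver does not know at which point of the second the bit changes. If it wakes on a fixed timetable, it is slightly late for most changes, and these delays add up. If it can adjust its waking times, it can lock on to the beacon's clock. How much more often must the first receiver wake to compete with the second?

A door accepts one code at each moment, and the valid code keeps changing. Passers-by try whatever codes they like. An observer occasionally records an attempt and its outcome, and wants to predict the outcomes of all other attempts. The passers-by have no reason to be helpful at any particular moment. Can it still matter when the observer looks?

### 1.2 From Necessity to Price

Devulapalli and Hanneke [1] introduced two frameworks for such problems. In the *blind-prediction* setting, a learner predicts the current label from the time and its earlier snapshots. In the *update-and-deploy* setting, its predictor also sees the current instance. A *pattern class*, meaning a set of possible streams, is learnable if $O(t)$ snapshots by time $t$ keep the expected total error bounded.

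They proved that non-adaptive sampling suffices for learnable concept classes in the update-and-deploy setting. They also constructed a pattern class that an adaptive learner predicts perfectly and that random sampling at a linear rate cannot learn. In that construction, one snapshot taken at the right instant spells out an entire stretch of the future.

This leaves open how large the advantage of adaptivity is, and whether it comes from the size of the snapshots. Following every branch of an adaptive learner with one-bit snapshots costs $2^{O(t)}$ non-adaptive queries. We show that the true cost is slightly more than $t^2$.

### 1.3 Our Contributions

1. **The Exact Price over Finite Alphabets.** We find all budgets that can replace adaptivity, in both settings.

   **Theorem 1.1 (Informal Version).** *Every learnable pattern class over a finite alphabet can be learned from $O(R(t))$ non-adaptive snapshots if and only if $\int_1^\infty t/R(t)\,dt<\infty$. The same test applies to learners that revise their schedule $o(t/\log t)$ times.*

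   Thus $t^2\log^{1+\varepsilon}t$ snapshots always suffice, and $t^2\log t$ do not.

2. **The Trade-off with Revisions.** We determine the price between this regime and full adaptivity.

   **Theorem 1.2 (Informal Version).** *Consider binary classes learnable with one adaptive snapshot per unit time. If the schedule may be revised only $t/\ell(t)$ times, where $1\ll\ell(t)\le\log_2t$, then the worst-case budget is $t\,2^{(1+o(1))\ell(t)}$.*

3. **Polynomial Budgets in the Blind-Prediction Setting.** We characterize the classes that can be learned with some polynomial budget.

   **Theorem 1.3 (Informal Version).** *Over a finite alphabet, a class can be blindly predicted with a polynomial budget if and only if its label streams lie within bounded distance of a family with $\exp(\mathrm{poly}(T))$ prefixes of length $T$. The entropy exponent determines the budget exponent to within $1$.*

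4. **Time-Varying Concepts in the Update-and-Deploy Setting.** The finiteness assumption is needed even when the class places no constraint on the instances.

   **Theorem 1.4 (Informal Version).** *There is a time-varying concept class on a countable instance space, with at most one positive instance at each time, that is learned with two adaptive snapshots per unit time and by no non-adaptive learner, whatever its budget.*

### 1.4 Related Work

Pattern classes are due to Moran, Sharon, Tsubari and Yosebashvili [2]. The closest result to ours is the separation in [1, Section 4.2]. It uses infinite alphabets and concerns linear budgets only. That paper also asks which continuous pattern classes are learnable and suggests studying other budgets. Theorem 1.3 answers the finite-alphabet, blind-prediction version for polynomial budgets. It does not characterize learnability with a linear budget.

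Devulapalli, Wu, Grama and Szpankowski [3] study agnostic continuous-time learning and reduce it, for oblivious streams, to discrete online learning. Our Lemma 3.2 is a reduction of this kind. It combines weighted majority [4] with sampled losses, as in label-efficient prediction [5], and we claim no novelty for it. Building experts by running a learner on guessed feedback is an idea used by Ben-David, Pál and Shalev-Shwartz [6].

In batch learning under a fixed distribution, metric entropy governs both passive learning [7] and learning from arbitrary binary queries [8]. These results are the batch counterparts of Section 4, and our packing argument follows them. The additional difficulty here is to keep the error summable over an infinite horizon.

Rounds of adaptivity have been studied as a resource in property testing [9]. The learner of Lemma 3.4 is a noiseless form of symbol timing recovery; see, for example, [10]. Section 5 uses secret sharing [11], with one pad for each authorized pair as in [12].

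## 2 Learning Frameworks

### 2.1 Basic Definitions

Let $\mathcal X$ and $\mathcal Y$ be nonempty countable sets of instances and labels. The *alphabet* is $\mathcal Z=\mathcal X\times\mathcal Y$. A *stream* is a Borel map $z=(X_t,Y_t)_{t\ge0}$ into $\mathcal Z$, and a *pattern class* $\mathcal P$ is a nonempty set of streams. We call $\mathcal P$ *binary* if $|\mathcal X|=1$ and $\mathcal Y=\{0,1\}$.

A *predictor* is a measurable map $g:\mathcal X\times[0,\infty)\to\mathcal Y$. Its error on an interval $I$ is
$$\mathrm{err}_I(g,z)=\int_I\mathbf 1[g(X_t,t)\ne Y_t]\,dt.$$
We divide time into the *blocks* $I_0=[0,1)$ and $I_k=[2^{k-1},2^k)$ for $k\ge1$.

### 2.2 Plans and Revisions

The adversary fixes $z\in\mathcal P$ in advance. The learner $\mathcal A$ then draws a random seed $\omega$. A query at time $t$ returns the snapshot $(X_t,Y_t)$.

A *plan* is a set of future times with finitely many elements in each bounded interval. The learner starts with a plan that depends only on $\omega$, and it queries at exactly the times in its current plan. After any query it may *revise*, replacing the plan by one that depends on $\omega$ and the answers so far. A *non-adaptive* learner never revises. Its query times may be arbitrarily correlated and may be tailored to $\mathcal P$.

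The prediction $\hat Y_t$ is made by a predictor determined by $\omega$ and the answers received before $t$. In the update-and-deploy setting this predictor is arbitrary. In the blind-prediction setting it must ignore its instance argument. The settings coincide for binary classes.

All rules of a learner are measurable and are defined for every sequence of answers. On each stream in $\mathcal P$, a learner almost surely makes finitely many queries in each bounded interval.

### 2.3 Integral Mistake-Bounds

As in [1], let
$$MB_{\mathcal P}(\mathcal A)=\sup_{z\in\mathcal P}\mathbb E\int_0^\infty\mathbf 1[\hat Y_t\ne Y_t]\,dt.$$
Let $Q_{\mathcal A}(t)$ and $V_{\mathcal A}(t)$ be the suprema over $z\in\mathcal P$ of the expected numbers of queries and revisions in $[0,t]$. We drop the subscript when the learner is clear. Asymptotic notation refers to $t\to\infty$.

We say that $\mathcal A$ *learns* $\mathcal P$ if $MB_{\mathcal P}(\mathcal A)<\infty$. The class is *learnable* if some learner with $Q(t)=O(t)$ learns it.

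## 3 Finite Alphabets: Replacing Adaptive Learners

### 3.1 Nearly Quadratic Budgets Are Sufficient

> **Question:** Which budgets allow a non-adaptive learner to learn every learnable class?

We first formalize the beacon. The binary class $\mathcal P_{\rm bit}$ contains one stream for each phase $\theta\in(0,1]$ and each bit sequence $a_0,a_1,\dots$, given by
$$Y_t=a_0\ \text{ on }[0,\theta),\qquad Y_t=a_{n+1}\ \text{ on }[n+\theta,n+1+\theta)\quad(n\ge0).$$

**Theorem 3.1.** *For a nondecreasing $R:(0,\infty)\to(0,\infty)$, the following are equivalent.*

* **(a)** $\int_1^\infty t/R(t)\,dt<\infty$.
* **(b)** *In each setting, every learnable class over a finite alphabet is learned by a non-adaptive learner with $Q=O(R)$.*
* **(c)** *$\mathcal P_{\rm bit}$ is learned by a non-adaptive learner with $Q=O(R)$.*
* **(d)** *Every learnable binary class is learned by a learner with $Q=O(R)$ and $V(t)=o(t/\log t)$.*

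*Under (a), given $\varepsilon>0$ and a learner $\mathcal A$ with $Q_{\mathcal A}(t)=O(t)$, the learner in (b) can be chosen with mistake-bound at most $MB_{\mathcal P}(\mathcal A)+\varepsilon$.*

The implication (b)$\Rightarrow$(d) is immediate. We prove (a)$\Rightarrow$(b) here, (b)$\Rightarrow$(c)$\Rightarrow$(a) in Section 3.2, and (d)$\Rightarrow$(a) in Section 3.3.

By monotonicity, (a) is equivalent to $\sum_k4^k/R(2^k)<\infty$. Consequently, if (a) fails and $Q=O(R)$, then
$$\sum_k\min\{2^k,\ 4^k/Q(2^k)\}=\infty.\tag{1}$$

The idea of the upper bound is that a non-adaptive learner need not see the snapshots of $\mathcal A$. It can guess them, and judge each guess by the predictions it produces.

**Algorithm 1: Weighted Sampler.** The inputs are $\eta\in(0,1]$, positive integers $n_k$, and for each $k$ a countable family of predictors with a prior $\pi_k$. In block $I_k$:

1. Give each predictor $g$ the weight $\pi_k(g)$, and split $I_k$ into $n_k$ equal cells.
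2. At the start of each cell, draw a predictor with probability proportional to its weight. Deploy it throughout the cell.
3. Query at an independent uniform time $U$ in the cell.
4. Multiply by $e^{-\eta}$ the weight of every $g$ with $g(X_U,U)\ne Y_U$.

All query times can be drawn at the outset, so the algorithm is non-adaptive. It is blind if its predictors ignore instances.

**Lemma 3.2.** *For every stream $z$ and every $g$ in the $k$th family, the expected error of Algorithm 1 on $I_k$ is at most*
$$(1+\eta)\,\mathrm{err}_{I_k}(g,z)+\frac2\eta\cdot\frac{2^k}{n_k}\ln\frac1{\pi_k(g)}.$$

*Proof.* Let $L_j(g)\in\{0,1\}$ be the loss of $g$ at the query in cell $j$. Let $\bar L_j$ be the average of these losses under the normalized weights at the start of that cell. The update multiplies the total weight by
$$1-(1-e^{-\eta})\bar L_j\le\exp\big(-(1-e^{-\eta})\bar L_j\big).$$
The total weight starts at $1$ and is always at least the weight of $g$. Therefore
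$$(1-e^{-\eta})\sum_j\bar L_j\le\eta\sum_jL_j(g)+\ln\frac1{\pi_k(g)}.$$

Let $\sigma\le2^k/n_k$ be the cell length. The query in cell $j$ is independent of the weights at the start of the cell, so $\sigma\,\mathbb E\bar L_j$ is the algorithm's expected error there. Likewise, $\sigma\,\mathbb EL_j(g)$ is the error of $g$ there. Multiply by $\sigma$, take expectations, and use $1-e^{-\eta}\ge\eta/(1+\eta)$. ∎

Fix a seed $\omega$ of a learner $\mathcal A$ and a finite word $w\in\mathcal Z^*$. Run $\mathcal A$ with this seed, answer its first $|w|$ queries with the letters of $w$, and give it no further answers. Let $g_{\omega,w}(x,t)$ be its prediction on $x$ at time $t$ in this run. This predictor is defined without access to the stream. If $w$ is the true word of answers in $[0,T)$, it reproduces the predictions of $\mathcal A$ on $[0,T)$.

**Lemma 3.3.** *Let $\mathcal Z$ be finite. For every learner $\mathcal A$, every $\eta\in(0,1]$ and all positive integers $n_k$, there is a non-adaptive learner $\mathcal B$ in the same setting that makes exactly $n_k$ queries in $I_k$ and satisfies*
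$$MB_{\mathcal P}(\mathcal B)\le(1+\eta)MB_{\mathcal P}(\mathcal A)+\frac{2\ln(2|\mathcal Z|)}\eta\sum_{k\ge0}\frac{2^k\,(Q_{\mathcal A}(2^k)+1)}{n_k}.$$

*Proof.* Draw one seed $\omega$ for $\mathcal A$. Using independent randomness, run Algorithm 1 on the predictors $g_{\omega,w}$, with the prior
$$\pi_k(w)=2^{-|w|-1}|\mathcal Z|^{-|w|}.$$
These weights sum to one, and $\ln(1/\pi_k(w))\le(|w|+1)\ln(2|\mathcal Z|)$.

Fix $z\in\mathcal P$ and condition on $\omega$. Let $w_k$ be the word of answers that $\mathcal A$ would receive in $[0,2^k)$. Apply Lemma 3.2 to $g_{\omega,w_k}$ in block $I_k$. The errors of these predictors on their respective blocks sum to the total error of $\mathcal A$ with seed $\omega$. Now average over $\omega$ and use $\mathbb E|w_k|\le Q_{\mathcal A}(2^k)$. ∎

*Proof of (a)$\Rightarrow$(b).* Put
$$\alpha_k=\frac{4^k}{R(2^{k-1})},\qquad\beta_k=\sum_{j\ge k}2^{k-j}\alpha_j,\qquad n_k=\left\lceil\frac{C4^k}{\beta_k}\right\rceil,$$
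where $C\ge1$. Condition (a) gives $\sum_k\beta_k\le2\sum_k\alpha_k<\infty$.

For $i\le k$ we have $\beta_i\ge2^{i-k}\alpha_k$, and hence $n_i\le1+C2^{i-k}R(2^{k-1})$. Thus the number of queries up to a time $t\in I_k$ is at most $k+1+2CR(2^{k-1})$. This is $O(R(t))$, because $\alpha_k\to0$.

If $Q_{\mathcal A}(t)=O(t)$, then $Q_{\mathcal A}(2^k)+1\le c2^k$ for some $c$ and all $k$. The sum in Lemma 3.3 is then at most $(c/C)\sum_k\beta_k$, which proves (b). Choosing first $\eta$ small and then $C$ large proves the last assertion of the theorem. ∎

With $C=1$, the same distribution of query times works for every learnable finite-alphabet class. We make no claim that the predictions can be computed efficiently.

### 3.2 A Bit Stream of Unknown Phase Needs the Full Budget

**Lemma 3.4.** *A deterministic learner with $Q(t)\le2t+3$ learns $\mathcal P_{\rm bit}$ with total error at most $1$.*

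*Proof.* The learner queries at time $0$ and always predicts its most recent answer. It keeps an interval $(l,u]$ containing $\theta$, initially $(0,1]$. For $n=0,1,\dots$, it queries at $n+(l+u)/2$ and at $n+u$. The second answer is always $a_{n+1}$.

If $a_{n+1}=a_n$, there is no error on this symbol, and the learner keeps its interval. Otherwise it is wrong from $n+\theta$ until the first query at or after that time, a period of length at most $(u-l)/2$. In this case the first answer reveals whether $\theta\le(l+u)/2$, and the learner halves its interval. The total error is at most $1/2+1/4+\cdots=1$. ∎

Hence (b) implies (c). The lower bounds of this section share one observation. Consider a random binary stream. A *fresh symbol* is a uniform bit displayed on an interval $[s,s+1)$, where the bit is independent of the seed, the start time $s$ and the stream before $s$, taken jointly. Given $\delta\in(0,1]$, the symbol is *caught* if the learner queries in $[s,s+\delta)$.

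**Lemma 3.5.** *The expected error on a fresh symbol is at least $\frac\delta2\Pr(\text{it is not caught})$.*

*Proof.* The seed, $s$ and the stream before $s$ determine the first query time at or after $s$. If this time is at least $s+\delta$, they also determine all predictions on $[s,s+\delta)$. Each of these predictions is wrong with probability $1/2$. ∎

*Proof of (c)$\Rightarrow$(a).* Choose $\theta$ and all bits independently and uniformly, and fix a non-adaptive learner. For $k\ge1$, consider the $M=2^{k-1}$ symbols starting at $n+\theta$ with $2^{k-1}\le n<2^k$. They are fresh and end by time $2^{k+1}$.

A query catches at most one symbol. Since its time is independent of $\theta$, it does so with probability at most $\delta$. So at most $\delta Q(2^{k+1})$ of the $M$ symbols are caught in expectation. Take $\delta=\min\{1,M/(2Q(2^{k+1}))\}$. By Lemma 3.5, the expected error on these symbols is at least
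$$\frac{\delta M}4\ge2^{-7}\min\left\{2^{k+1},\frac{4^{k+1}}{Q(2^{k+1})}\right\}.$$

Different values of $k$ use disjoint symbols. If (a) fails and $Q=O(R)$, then (1) shows that the error averaged over streams is infinite. Its supremum over streams is therefore infinite. ∎

### 3.3 Do Occasional Revisions Help?

The phase in $\mathcal P_{\rm bit}$ never changes. To obtain lower bounds for learners that revise, we let the stream announce a new phase in every packet.

**Pattern Class Example.** Let $m_k,p_k$ be positive integers for $k\ge1$. Fill $I_k$ from the left with
$$W_k=\left\lfloor\frac{2^{k-1}}{m_k+p_k+1}\right\rfloor$$
consecutive *windows* of length $m_k+p_k+1$. A window starting at $s$ first displays $m_k$ *header* bits $b_1,\dots,b_{m_k}$, each for one unit of time. The header specifies the offset $\theta=\sum_ib_i2^{-i}$. Starting at $s+m_k+\theta$, the window displays $p_k$ *payload* bits, again for one unit each. The label is $0$ at all other times. The class $\mathcal P_{m,p}$ consists of the streams obtained from all choices of bits.

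An adaptive learner can query at the start of every header and payload symbol, because it knows each offset in time. These queries are at least one unit apart. Thus $\mathcal P_{m,p}$ is learned with zero error and $Q(t)\le t+1$.

**Lemma 3.6.** *Choose all bits independently and uniformly. Consider $W\ge1$ windows that end by time $T$, each with $p$ payload bits and at least $j\ge0$ header bits. Put $\delta=2^{-j}$. The expected error of any learner on these windows is at least*
$$\frac{\delta p}2\left(W-V(T)-2\sqrt{\frac{\delta\,W\,Q(T)}p}\right).$$

*Proof.* All payload symbols are fresh, so by Lemma 3.5 it suffices to count those that are caught. For a given window, take the plan in force after all revisions made before the window starts, and let $S$ be its set of times inside the window. The set $S$ is independent of the window's header. If there is no revision in the window, the queries there are exactly $S$.

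Fix $K>0$ and distinguish three kinds of windows.

* At most $V(T)$ windows, in expectation, contain a revision.
* At most $Q(T)/K$ windows, in expectation, contain no revision and have $|S|>K$.
* In every remaining window, $|S|\le K$ and each caught symbol is caught by a time in $S$.

A fixed time catches at most one payload symbol. It can do so only if $\theta$ belongs to a particular half-open arc of length $\delta$ modulo $1$. This has probability $\delta$, since $\theta$ is uniform on a grid whose spacing divides $\delta$. By the independence of $S$ and $\theta$, each window satisfies
$$\mathbb E\big[\mathbf 1[|S|\le K]\cdot\#\{\text{payload symbols that }S\text{ would catch}\}\big]\le K\delta.$$

The expected number of caught payload symbols is therefore at most
$$pV(T)+pQ(T)/K+WK\delta.$$
Minimize over $K$, subtract from the total $pW$, and apply Lemma 3.5. ∎

*Proof of (d)$\Rightarrow$(a).* Take $m_k=2k$ and $p_k=k$, and fix a learner with $V(t)=o(t/\log t)$. For large $k$,
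$$2^k/8\le kW_k\le2^k\qquad\text{and}\qquad V(2^k)\le W_k/4.$$
Let $\delta_k$ be the largest power of two not exceeding $\min\{1,kW_k/(64Q(2^k))\}$.

If $\delta_k\ge4^{-k}$, Lemma 3.6 gives expected error at least $\delta_kkW_k/4$ on $I_k$. If $\delta_k<4^{-k}$, that quantity is less than $2^{-k}$. In both cases the expected error on $I_k$ is at least
$$\delta_kkW_k/4-2^{-k}\ \ge\ c\min\{2^k,4^k/Q(2^k)\}-2^{-k}$$
for an absolute constant $c>0$. If (a) fails and $Q=O(R)$, these bounds sum to infinity by (1). This completes the proof of Theorem 3.1. ∎

The scale $t/\log t$ in Theorem 3.1 cannot be enlarged. The next theorem describes the budgets needed when revisions are more frequent.

**Theorem 3.7.** *Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $\ell(2t)/\ell(t)\to1$ and $\ell(t)\le\log_2t$ for large $t$. Consider the binary classes that can be learned with $Q(t)\le(1+o(1))t$.*

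1. *Each such class is learned by a learner with $V(t)\le(1+o(1))\,t/\ell(t)$ and $Q(t)=O(t\,2^{\ell(t)})$.*
2. *For every $a\in(0,1)$, some such class is not learned by any learner with $V(t)\le(1+o(1))\,t/\ell(t)$ and $Q(t)=O(t\,2^{a\ell(t)})$.*

The proof is in Appendix A.1. Together with Theorem 3.1, it shows that $(1+o(1))\,t/(\gamma\log_2t)$ revisions give the worst-case budget exponent $1+\min\{\gamma,1\}$, for every $\gamma>0$.

## 4 Blind-Prediction Setting: Entropy Characterizes Polynomial Budgets

By Lemma 3.3, adaptive and non-adaptive learners with polynomial budgets learn the same finite-alphabet classes.

> **Question:** Can these classes be described without reference to a learner?

For measurable $f,g:[0,\infty)\to\mathcal Y$, let $d(f,g)$ be the Lebesgue measure of $\{t:f(t)\ne g(t)\}$.

**Definition 4.1.** A *cover* of $\mathcal P$ is a set $G$ of measurable label streams such that
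$$\sup_{z\in\mathcal P}\ \inf_{g\in G}\ d\big((Y_t)_{t\ge0},g\big)<\infty.$$
Let $N_G(T)$ count the distinct restrictions of members of $G$ to $[0,T)$. The *entropy exponent* $\mathrm{ent}(\mathcal P)$ is the infimum of the $\alpha>0$ for which some cover has $\ln N_G(T)=O(T^\alpha)$.

Let $\mathrm{ad}(\mathcal P)$ be the infimum of the $\alpha>0$ for which a blind learner with $Q(t)=O(t^\alpha)$ learns $\mathcal P$. Define $\mathrm{na}(\mathcal P)$ in the same way for non-adaptive blind learners. An empty infimum is $\infty$.

**Theorem 4.2.** *Every pattern class over a finite alphabet satisfies*
$$\mathrm{ent}(\mathcal P)\le\mathrm{ad}(\mathcal P)\le\mathrm{na}(\mathcal P)\le\mathrm{ent}(\mathcal P)+1.$$
*In particular, $\mathcal P$ is learned blindly with a polynomial budget if and only if $\mathrm{ent}(\mathcal P)<\infty$.*

The proof is in Appendix A.2. The main step turns a randomized learner into a single cover that is valid for all horizons. Covering each block at a fixed radius would give infinite total distance, so we use all dyadic radii together.

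**Remark 4.3.** The additive $1$ is attained. We have $\mathrm{ad}(\mathcal P_{\rm bit})\le1$ and $\mathrm{na}(\mathcal P_{\rm bit})=2$, so $\mathrm{ent}(\mathcal P_{\rm bit})=1$. The entropy exponent also depends only on the labels. Information carried by finitely many possible instances can therefore lower the budget exponent by at most $1$.

## 5 Update-and-Deploy Setting: Time-Varying Concepts

### 5.1 No Budget Replaces Adaptivity

A *time-varying concept class* is a set $H$ of measurable maps $h:\mathcal X\times[0,\infty)\to\{0,1\}$. Let $\mathcal P(H)$ consist of all streams that satisfy $Y_t=h(X_t,t)$ for some $h\in H$ and all $t$. The instances are unconstrained. In particular, the adversary can withhold any message of the kind used in the separation of [1].

> **Question:** Do non-adaptive learners suffice for concept classes once the concepts may depend on time?

**Theorem 5.1.** *There are a countable $\mathcal X$ and a time-varying concept class $H$ such that each $h(\cdot,t)$ is positive on at most one instance, and the following hold in the update-and-deploy setting.*

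1. *A learner making at most two queries in each interval $[n,n+1)$ has mistake-bound at most $200$ on $\mathcal P(H)$.*
2. *Every non-adaptive learner has infinite mistake-bound on $\mathcal P(H)$.*

We arrange for each positive instance to be a share of a secret. Two shares from the same hidden channel reveal all later positive instances, while shares from different channels look independent. An adversary who makes the prediction $0$ costly must show many positive instances, and so must reuse channels.

**The Class.** Let $\mathcal X$ consist of all tuples $(T,N,\pi,s)$. Here $T,N$ are positive integers, $\pi=(\pi_0,\dots,\pi_{T-1})$ is a list of permutations of $\{0,\dots,N-1\}$, and $s$ is a finite bit string.

A concept is specified by $T,N,\pi$ and the variables below. For $0\le n<T$, the *slot* of *channel* $c\in\{0,\dots,N-1\}$ is
$$S_{n,c}=\Big[n+\frac{\pi_n(c)}N,\ n+\frac{\pi_n(c)+1}N\Big).$$

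We introduce the variables by *levels*, in the order $n=T-1,\dots,0$. Let $K_n$ be the concatenation, in a fixed order, of all variables of level greater than $n$. Thus $K_{T-1}$ is empty. The variables of level $n$ are

* a *tag* $b_{n,c}\in\{0,1\}$ for each channel $c$;
* a *pad* $p_{m,n,c}\in\{0,1\}^{|K_n|}$ for each channel $c$ and each $0\le m<n$.

The *share* of the slot $S_{n,c}$ is the bit string
$$s_{n,c}=\Big(b_{n,c},\ \ (p_{n,n',c})_{n<n'<T},\ \ (K_n\oplus p_{m,n,c})_{0\le m<n}\Big).$$
The lengths of its components are determined by $T,N,n$.

For $t\in S_{n,c}$, set $h(x,t)=1$ exactly when $x=(T,N,\pi,s_{n,c})$. For $t\ge T$, set $h(x,t)=0$. Let $H$ contain all concepts obtained in this way.

**Lemma 5.2.** *Fix $T,N,\pi$.*

1. *For $m<n$, the shares $s_{m,c}$ and $s_{n,c}$ determine $h(\cdot,t)$ for every $t\ge n+1$.*
2. *If all tags and pads are independent and uniform, then the shares of any fixed slots with pairwise distinct channels are independent uniform strings.*

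*Proof.* For the first part, $s_{m,c}$ contains $p_{m,n,c}$ and $s_{n,c}$ contains $K_n\oplus p_{m,n,c}$. Together they give $K_n$. Every share $s_{n',c'}$ with $n'>n$ is a function of variables of level at least $n'$, and hence of $K_n$.

For the second part, assign to each component of a share the tag or pad explicitly displayed in it. The assigned variables are distinct within a share and all carry that share's channel index. They are therefore distinct across all the chosen shares.

Each component equals its assigned variable, possibly XORed with a function of variables of strictly higher level. Reveal the levels from highest to lowest. Given all higher levels, the components assigned to the current level are independent and uniform, and the components assigned to higher levels are already determined. So the whole collection is uniform. ∎

*Proof of Theorem 5.1(2).* Fix a non-adaptive learner and an integer $T\ge2$. Choose an integer $q$ such that, with probability at least $1/2$, its plan has at most $q$ times in $[0,T)$. Put $N=(q+1)^2$. Choose the permutations, tags and pads independently and uniformly.

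During $S_{n,c}$, display the instance $(T,N,\pi,s_{n,c})$ with its tag replaced by $0$. The label is then $1-b_{n,c}$. From time $T$ on, display a fixed instance with label $0$. This stream belongs to $\mathcal P(H)$.

Condition on a seed with at most $q$ queries in $[0,T)$. Divide $[0,T)$ into grid intervals of length $1/N$. The intervals containing no query have total length at least $T-1$. Fix $t$ in one of them.

The time $t$ and the queries occupy at most $q+1$ grid intervals. Two distinct grid intervals receive the same channel with probability at most $1/N$. Hence all their channels are distinct with probability at least
$$1-\binom{q+1}2\Big/N\ge\frac12.$$

Condition on a $\pi$ for which this happens. The prediction at $t$ is then a function of the shares of queried slots and of the share at $t$ without its tag. By Lemma 5.2, it is independent of that tag, so it is wrong with probability $1/2$.

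Integrating over $t$ gives expected error at least $(T-1)/8$. Some fixed stream attains this bound, and $T$ was arbitrary. ∎

### 5.2 Two Adaptive Snapshots per Unit Time Are Sufficient

**Algorithm 2: Channel Follower.** Initially deploy the constant predictor $0$. In each interval $[n,n+1)$:

1. Make a *scouting* query at a uniform time. Call it a *hit* if its label is $1$. A hit reveals $T,N,\pi$, its channel and its share.
2. If there was a hit before time $n$, and $n<T$, choose one of those hits uniformly and let $c$ be its channel. Make a *follow-up* query at a uniform time in $S_{n,c}$.
3. If the follow-up has label $1$, apply Lemma 5.2(1) and deploy the true concept from time $n+1$ on.

Both query times are drawn at the start of the interval, with fresh randomness. For the analysis, the algorithm continues querying after it has succeeded. Appendix A.3 proves Theorem 5.1(1) by showing that its total error has an exponential tail.

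## A Remaining Proofs

### A.1 Proof of Theorem 3.7

**Upper bound.** Let $\mathcal A$ learn the class with $Q_{\mathcal A}(t)\le(1+o(1))t$, and draw its seed. Its possible queries then form a binary decision tree. Divide each branch into *chunks*, ending a chunk at the first query whose index within the chunk is at least $\ell(s)$, where $s$ is the time of that query.

Before each chunk, the new learner plans the times of all queries that could belong to it. It follows the true branch by reading the answers at the times $\mathcal A$ actually requests, and it revises when the chunk ends. It makes the same predictions as $\mathcal A$.

A query at a time at most $t$ has index less than $\ell(t)+1$ within its chunk. So each plan has fewer than $2^{\ell(t)+1}$ times in $[0,t]$. Revisions occur only at true queries of $\mathcal A$. The expected number of queries is therefore at most $(Q_{\mathcal A}(t)+1)2^{\ell(t)+1}$.

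Let $t_1<t_2<\cdots$ be the true query times of $\mathcal A$. Since $\ell$ is nondecreasing, the sum of $1/\ell(t_i)$ over a completed chunk is at least $1$. Hence there are at most $\sum_{t_i\le t}1/\ell(t_i)$ revisions by time $t$.

For each $\varepsilon>0$ there is $C_\varepsilon$ such that $Q_{\mathcal A}(s)\le C_\varepsilon+(1+\varepsilon)s$ for all $s$. Apply this bound to the initial intervals $\{s\le t:1/\ell(s)>y\}$ and integrate over $y\in(0,1)$. This gives
$$V(t)\le C_\varepsilon+(1+\varepsilon)\int_0^t\frac{ds}{\ell(s)}.$$

Karamata's theorem [13, Section 1.5] states that $\int_0^tL(s)\,ds\sim tL(t)$ for a positive, measurable, locally bounded $L$ with $L(\lambda t)/L(t)\to1$ for every $\lambda>0$. The function $L=1/\ell$ qualifies, by monotonicity and the hypothesis on $\ell(2t)/\ell(t)$. Since $\varepsilon$ was arbitrary, $V(t)\le(1+o(1))t/\ell(t)$.

**Lower bound.** Fix $\beta\in(a,1)$, and take $\mathcal P_{m,p}$ with $m_k=\lceil\beta\ell(2^k)\rceil$ and $p_k=1$. Choose an integer $r$ such that
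$$\kappa=(1-2^{-r})/\beta>1.$$

Let $T$ be a large power of two, and consider all windows in the last $r$ blocks before $T$. These blocks have total length $(1-2^{-r})T$, and every header in them has length $(\beta+o(1))\ell(T)$. Apply Lemma 3.6 with $j$ equal to the shortest of these header lengths. Then
$$W=(\kappa+o(1))\frac T{\ell(T)},\qquad\delta=2^{-(\beta+o(1))\ell(T)}.$$

For a learner with the stated budgets,
$$\frac{V(T)}W\le\frac1\kappa+o(1),\qquad\frac{\delta Q(T)}W=O\big(\ell(T)\,2^{(a-\beta+o(1))\ell(T)}\big)=o(1).$$
Its expected error is therefore at least $\frac12\delta W(1-1/\kappa-o(1))$. Since $\ell(T)\le\log_2T$, we have $\delta W\ge T^{1-\beta-o(1)}$, which is unbounded. ∎

### A.2 Proof of Theorem 4.2

The middle inequality is immediate.

**From a cover to a learner.** Suppose $\ln N_G(T)=O(T^\alpha)$ and every label stream of $\mathcal P$ is within distance $D$ of a member of $G$. Run Algorithm 1 with $\eta=1$, the uniform prior on the restrictions of $G$ to $I_k$, and $n_k=\lceil2^{k(\alpha+1)}(k+1)^2\rceil$.

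Given a stream, compare in every block with the same nearby member of $G$. Lemma 3.2 bounds the total expected error by
$$2D+2\sum_k\frac{2^k\ln N_G(2^k)}{n_k}<\infty.$$
The budget is $O(t^{\alpha+1}\log^2t)$. Hence $\mathrm{na}(\mathcal P)\le\mathrm{ent}(\mathcal P)+1$.

**From a learner to a cover.** Suppose a blind learner $\mathcal A$ learns $\mathcal P$ with $Q(t)=O(t^\alpha)$. Let $\rho_k(z)$ be its expected error on $I_k$, so that $\sum_k\rho_k(z)\le MB_{\mathcal P}(\mathcal A)$. Put $q_k=\lfloor4Q(2^k)\rfloor$.

Let $C_k(\omega)$ be the set of restrictions to $I_k$ of the predictors $g_{\omega,w}$ with $|w|\le q_k$. These are functions of time alone. There are at most $M_k=(q_k+1)|\mathcal Z|^{q_k}$ of them.

For $r>0$, let $F_{k,r}$ consist of the restrictions to $I_k$ of the label streams of those $z\in\mathcal P$ with $\rho_k(z)\le r$. For such a $z$, Markov's inequality bounds by $1/4$ the probability of each of two events: more than $q_k$ queries occur before time $2^k$, and the error on $I_k$ exceeds $4r$. So each $f\in F_{k,r}$ is within distance $4r$ of a member of $C_k(\omega)$ with probability at least $1/2$.

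Suppose $f_1,\dots,f_n\in F_{k,r}$ are pairwise more than $8r$ apart. A member of $C_k(\omega)$ is within distance $4r$ of at most one of them. Taking expectations gives $n/2\le M_k$. A maximal such family therefore has at most $2M_k$ members, and it approximates every member of $F_{k,r}$ to within $8r$.

Let $G_k$ be the union of these families over $r=2^j$ with $-k\le j\le k$. Then $|G_k|\le2(2k+1)M_k$. Since $\rho_k(z)\le2^k$, one of these radii satisfies $\rho_k(z)\le r\le2\rho_k(z)+2^{-k}$. Thus, on $I_k$, the label stream of $z$ is within distance $16\rho_k(z)+8\cdot2^{-k}$ of $G_k$.

Let $G$ consist of all functions whose restriction to $I_k$ belongs to $G_k$ for every $k$. Summing over blocks, every label stream of $\mathcal P$ is within distance $16\,MB_{\mathcal P}(\mathcal A)+16$ of $G$. Moreover,
$$\ln N_G(2^k)\le\sum_{i\le k}\ln|G_i|=O(2^{\alpha k}).$$
Hence $\mathrm{ent}(\mathcal P)\le\alpha$. ∎

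### A.3 Proof of Theorem 5.1(1)

Fix a stream in $\mathcal P(H)$ and a concept that realizes it. Let $v_{n,c}\in[0,1]$ be the fraction of $S_{n,c}$ on which the label is $1$, and put $v_n=N^{-1}\sum_cv_{n,c}$.

The scouting query in $[n,n+1)$ is a hit in channel $c$ with probability $v_{n,c}/N$. A follow-up in that channel succeeds with probability $v_{n,c}$. The algorithm has error $v_n$ in each unit interval up to and including the one with the first successful follow-up, and no error afterwards. Let $E$ denote its total error.

We show that every integer $a\ge8$ satisfies
$$\Pr(E\ge a+1)\le3e^{-a/64}.\tag{2}$$
This is trivial if $\sum_nv_n<a$. Otherwise, let $n_a$ be the first index with $\sum_{n\le n_a}v_n\ge a$. This sum is less than $a+1$. So $E\ge a+1$ requires that no follow-up succeeds in the intervals with index at most $n_a$. From now on we consider only those intervals.

Put
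$$w_{n,c}=\sum_{n<n'\le n_a}v_{n',c},$$
and call a hit in $S_{n,c}$ *good* if $w_{n,c}\ge a/2$. For a fixed channel $c$, the indices with $w_{n,c}<a/2$ form a final segment. The sum of $v_{n,c}$ over this segment is less than $a/2+1$.

Let $J$ be the number of hits and $J'$ the number of good hits. Both are sums of independent indicators, and
$$\mathbb EJ\le2a,\qquad\mathbb EJ'\ge a-(a/2+1)\ge3a/8.$$
The Chernoff bound $\Pr(J'\le\mathbb EJ'/2)\le e^{-\mathbb EJ'/8}$ gives $\Pr(J'<a/8)\le e^{-a/64}$. Also,
$$\Pr(J>4a)\le2^{-4a}\,\mathbb E2^J\le2^{-4a}e^{2a}\le e^{-a/64}.$$

Condition on all scouting times, and suppose $J'\ge a/8$ and $J\le4a$. The follow-ups are now independent. Each selects any given earlier hit with probability at least $1/J$. Their success probabilities therefore sum to at least
$$\frac1J\sum_{\text{hits }(n,c)}w_{n,c}\ \ge\ \frac{J'\,a}{2J}\ \ge\ \frac a{64}.$$
They all fail with probability at most $e^{-a/64}$. This proves (2), and hence
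$$\mathbb EE\le9+3\sum_{a\ge8}e^{-a/64}\le9+192e^{-7/64}<200.\qquad∎$$
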